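# Benign overfitting of partially quantized neural networks at any growing depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyperplane arrangement neural networks (HANNs), whose first hidden layer has threshold activation, can be overparametrized and still achieve the minimax rate for classification. The known guarantee requires intractable optimization over a class too small to fit noisy labels, so it stops short of the generalization puzzle. We analyze plain deep threshold networks of polynomial width that do fit every label. The hidden layers are random, and the output layer is the limit of gradient descent on the logistic or the squared loss, with no regularization. We show that at depth $L$ such a network obeys the risk bound of a nearest neighbor rule with $2^{\Theta(L)}$ neighbors. In any fixed dimension, overfitting is benign once the depth tends to infinity, however slowly, and no fixed depth suffices in general. At logarithmic depth, the network attains the exact minimax rate $n^{-1/(D+2)}$ for Lipschitz posterior class probability and regular data of intrinsic dimension $D>2$. Up to a logarithmic factor, the rate extends to arbitrary marginals without near-duplicate samples. The proofs rest on a sharp form of the leave-one-out bound of Vapnik and Chervonenkis.

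## 1 Introduction

Overparametrized neural networks can fit random labels, and they often predict well after being trained to zero error on noisy data (Zhang et al., 2021). Reconciling these two facts is known as the generalization puzzle.

Wang & Scott (2022a) approached the puzzle through Vapnik–Chervonenkis (VC) theory. They introduced HANNs, in which a layer of threshold units feeds an arbitrary network, and showed that the VC dimension can be far below the number of weights. They deduced that empirical risk minimization over HANNs is minimax optimal when the posterior class probability is Lipschitz. However, their networks have VC dimension $o(n)$ for $n$ samples, so the training error stays near the Bayes risk. They also note that the minimization is intractable. This leaves the central question open. Can a threshold network that is able to fit any labels, and is efficiently trained until it does, still be optimal?

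We answer this question affirmatively for the simplest deep HANN, which has $L$ layers of threshold units with Gaussian weights and a trained linear output. Our main results hold both for the maximum margin solution, which the logistic loss selects, and for the minimum norm least squares solution.

1. At fixed depth, the limiting excess risk is $O(2^{-L/2})$. Hence any slowly growing depth gives consistency (Corollary 3.4). Growth of the depth is also necessary (Theorem 6.1).
2. At a suitable logarithmic depth, the network achieves the minimax rate in the intrinsic dimension of the data, with no logarithmic loss (Theorem 5.2).
3. The single choice $L=\lceil\log n\rceil$ is consistent in every dimension, for every distribution whose samples are polynomially separated. No density is needed (Corollary 5.4).

These networks shatter the training sample, so their VC dimension explains nothing. We instead sharpen another tool of VC theory, the leave-one-out bound, until it identifies the excess risk of a classifier that interpolates noise (Theorem 4.1).

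### 1.1 Related work

**Interpolation in fixed dimension.** Benign overfitting is best understood in high dimension (Bartlett et al., 2020). In fixed dimension, smoothers with singular weights can interpolate while being consistent (Devroye et al., 1998) or minimax optimal (Belkin et al., 2019). Wang & Scott (2022b) realize such a smoother as an infinite ensemble of hyperplane arrangement classifiers. In contrast, minimum norm interpolation is inconsistent for Laplace and Sobolev kernels and for ReLU tangent kernels of fixed depth (Rakhlin & Zhai, 2019; Buchholz, 2022; Haas et al., 2023). The heuristic of Mallinar et al. (2022) predicts that rougher kernels overfit less, and our results agree with it.

**Consistent interpolating networks.** Two works are closest to ours. Haas et al. (2023) obtain nearly optimal regression rates by adding a narrow spike to a kernel. They transfer the idea to infinitely wide networks by adding high-frequency fluctuations to the activation. Radhakrishnan et al. (2023) prove consistency of infinitely wide and infinitely deep networks whose activation is designed for the input dimension. They ask whether interpolating networks of finite width and depth can be consistent, and how many samples they need. Park et al. (2025) study two-layer ReLU networks with a localized initialization. Our networks are finite, use a standard activation and initialization, and may be trained with a classification loss.

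**Quantized neural networks.** The kernel of a random threshold layer is classical (Cho & Saul, 2009), and composing layers composes kernels (Daniely et al., 2016). Depth is known to decorrelate distinct inputs (Agarwal et al., 2021). For quantized activations, Blumenfeld et al. (2019) identify this as an obstacle to training. Here the same effect is the source of regularization. Harel et al. (2024) prove tempered overfitting for smallest and for randomly drawn interpolating threshold networks.

**Leave-one-out bounds.** Leave-one-out analysis of the maximum margin hyperplane goes back to Vapnik & Chervonenkis (1974). Our Proposition 4.2 is a variant of the bounds of Jaakkola & Haussler (1999) and Vapnik & Chapelle (2000). Splitting a Gram matrix into a smooth part and a nearly diagonal part is standard in work on benign overfitting (Bartlett et al., 2021). Koehler et al. (2021) showed for Gaussian data that norm bounds with the exact leading constant can prove consistency. Shamir (2022) related maximum margin interpolation to the squared hinge loss. Theorem 4.1 builds on these ideas, but allows arbitrary fixed feature vectors.

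## 2 Notations

Let $\mathbb B=\{\pm1\}$. The sign function $\mathrm{sgn}$ acts entrywise, with $\mathrm{sgn}(0)=1$. We write $\mathrm{clip}(t)=\max\{-1,\min\{1,t\}\}$, and $\log$ is the natural logarithm.

The training data $(X_1,Y_1),\dots,(X_n,Y_n)$, where $n\ge3$, and the test pair $(X_0,Y_0)$ are i.i.d. from a distribution $P$ on $[0,1]^d\times\mathbb B$ with marginal $P_X$. Put $\eta_P(x)=P(Y=1\mid X=x)$ and $f_P=2\eta_P-1$. The misclassification risk is $R_P$ and the Bayes risk is $R_P^*$. For a real-valued estimator $\hat f$, define
$$\mathrm{MSE}(\hat f)=\mathbb E\big(\mathrm{clip}\,\hat f(X_0)-f_P(X_0)\big)^2 .$$
Expectations include the random weights of the network. Predicting the wrong sign at $x$ costs $|f_P(x)|$, so
$$\mathbb E R_P(\mathrm{sgn}\hat f)-R_P^*\le \mathrm{MSE}(\hat f)^{1/2}.\tag{1}$$

Let $\theta(x,x')$ be the angle between $(x,1)$ and $(x',1)$ in $\mathbb R^{d+1}$. On $[0,1]^d$ this is a metric with values below $\pi/2$, and it is equivalent to the Euclidean metric. Balls and diameters refer to $\theta$, as does the Hölder norm
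$$\|g\|_\beta=\sup|g|+\sup_{x\ne x'}|g(x)-g(x')|/\theta(x,x')^\beta .$$

**Definition 2.1.** Let $D,\Lambda>0$. The marginal $P_X$ has *dimension at most $D$* if, for all $r\le1$, its support can be covered by $\Lambda r^{-D}$ balls of radius $r$. It is *$D$-regular* if in addition every ball of radius $r>0$ has mass at most $\Lambda r^D$.

Every marginal has dimension at most $d$. Bounded densities on the cube, on compact $D$-dimensional submanifolds and on Ahlfors regular fractals are regular in the corresponding dimension.

The constants $C,c>0$ may change from line to line. Unless stated otherwise, they depend only on $d,D,\Lambda,\beta$. We write $a\asymp b$ if $cb\le a\le Cb$.

## 3 Deep hyperplane arrangement neural networks

**Definition 3.1.** A *deep HANN* of depth $L$ and width $k$ computes $x\mapsto\langle w,\phi(x)\rangle$, where
$$z_1(x)=\mathrm{sgn}(\mathbf W_1^\top x+b),\qquad z_\ell(x)=\mathrm{sgn}(\mathbf W_\ell^\top z_{\ell-1}(x)),\qquad \phi(x)=z_L(x)/\sqrt k .$$
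The entries of $\mathbf W_1\in\mathbb R^{d\times k}$, $b\in\mathbb R^k$ and $\mathbf W_2,\dots,\mathbf W_L\in\mathbb R^{k\times k}$ are independent standard Gaussians. Only $w\in\mathbb R^k$ is trained.

The sign of the output is a Boolean function of $z_1(x)$, so the classifier is a HANN in the sense of Wang & Scott (2022a).

**Definition 3.2.** The *max-margin rule* minimizes $\|w\|$ subject to $Y_i\langle w,\phi(X_i)\rangle\ge1$ for all $i$, and returns $0$ if this is infeasible. The *least squares rule* returns the minimum norm minimizer of $\sum_i(\langle w,\phi(X_i)\rangle-Y_i)^2$. For either rule we write $\hat f_n=\langle w,\phi(\cdot)\rangle$.

Both rules are computable in polynomial time. On separable data, gradient descent on the logistic loss with a small step size converges in direction to the first (Soudry et al., 2018). Gradient descent from zero on the squared loss converges to the second. If the vectors $\phi(X_i)$ are linearly independent, both rules fit every labelling. In that case the second rule minimizes $\|w\|$ subject to $Y_i\langle w,\phi(X_i)\rangle=1$.

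Define the *effective number of neighbors*
$$\kappa=\kappa(L,n)=\min\big\{2^L,\ (\pi/2)^L(\log n)^\gamma\big\},\qquad \gamma=\log_2(4/\pi)\approx0.35 .$$
Our main result bounds the risk at every depth in terms of $\kappa$.

**Theorem 3.3.** *Let $P_X$ be $D$-regular, and let $0<\beta\le1$ satisfy $2\beta<D$. Suppose $\kappa\le n^{2/3}$ and $k\ge n^{3+3/D}$. Then, for either rule and every $\beta$-Hölder $g:[0,1]^d\to\mathbb R$,*
$$\mathrm{MSE}(\hat f_n)\le C\left(\frac1\kappa+\|f_P-g\|_{L^2(P_X)}^2+\|g\|_\beta^2\Big(\frac\kappa n\Big)^{2\beta/D}\right).$$
*If also $L\ge C$, then $\phi(X_1),\dots,\phi(X_n)$ are linearly independent with probability at least $1-C/n$.*

The main tool for the proof is developed in the next section. We first record what the theorem says about consistency.

**Corollary 3.4.** *Let $P_X$ be $D$-regular for some $D>0$, let $\eta_P$ be arbitrary, and let $k\ge n^{3+3/D}$. For either rule and each fixed $L$,*
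$$\limsup_{n\to\infty}\ \mathbb E R_P(\mathrm{sgn}\hat f_n)-R_P^*\le C\,2^{-L/2}.$$
*If $L=L_n\to\infty$ and $L_n\le\log n$, then $\mathbb E R_P(\mathrm{sgn}\hat f_n)\to R_P^*$.*

*Proof.* For fixed $L$ and large $n$ we have $\kappa=2^L$. In the second case $\kappa\to\infty$ and $\kappa=O(n^{0.46})$. Take $\beta=\min\{1,D/4\}$ and let $n\to\infty$ with $g$ fixed. Then use the density of Lipschitz functions in $L^2(P_X)$, and (1). ∎

*Remark 3.5.* For Lipschitz $g=f_P$, the bound has the same form as the classical bound for the $\kappa$-nearest neighbor rule (Györfi et al., 2002, Theorem 6.2). Each added layer multiplies $\kappa$ by a factor between $\pi/2$ and $2$. Unlike the nearest neighbor rule, the network also reproduces every training label.

*Remark 3.6.* Since the output layer shatters the sample, the VC dimension is at least $n$. Compressing to the support vectors does not help either. Their expected fraction bounds the leave-one-out error, so it is at least $R_P^*$.

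## 4 A leave-one-out bound

In this section, $\phi_0,\dots,\phi_n$ are arbitrary fixed linearly independent vectors with Gram matrix $\mathbf G$. The labels $y_0,\dots,y_n\in\mathbb B$ are independent with means $f_0,\dots,f_n$. Fix one of the two rules. Let $w$ be its output on all $n+1$ examples, let $w^{-i}$ be its output without example $i$, and put $\hat y_i=\mathrm{clip}\langle w^{-i},\phi_i\rangle$.

**Theorem 4.1.** *Suppose $\mathbf G=v(\mathbf I+\mathbf A)+\mathbf B$, where $v>0$, $\mathbf B\succeq0$, and $\mathbf A$ is symmetric with zero diagonal. Assume the following.*

1. *$\mathbf I+\mathbf A\succeq\mathrm{diag}(\omega_0,\dots,\omega_n)$ with all $\omega_i>0$.*
2. *The indices are partitioned into $M$ cells, and $B_{ii}+B_{jj}-2B_{ij}\le vs$ whenever $i,j$ share a cell.*
3. *The vector $g\in\mathbb R^{n+1}$ and the number $\Gamma\ge0$ satisfy $(a^\top g)^2\le\Gamma\,a^\top\mathbf Ba$ for all $a\in\mathbb R^{n+1}$.*

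*Put $r_i=(f_i-g_i)^2+\sum_jA_{ij}^2$ and $J=\{i:\omega_i<3/4\}$. Then, for an absolute constant $C$,*
$$\sum_{i}\mathbb E(\hat y_i-f_i)^2\le C\Big(M+(n+1)s+v\Gamma+\sum_ir_i+\sum_{i\in J}\frac{1+r_i}{\omega_i}\Big).$$

Write $w=\sum_ja_j\phi_j$, and call $j$ *active* if $y_j\langle w,\phi_j\rangle=1$. For least squares, every index is active. For max-margin, the KKT conditions give $y_ja_j\ge0$, and $a_j=0$ if $j$ is inactive. In both cases,
$$a^\top\mathbf Ga=a^\top y,\qquad a_j\langle w-w',\phi_j\rangle\le0\ \text{ whenever $w'$ satisfies the $j$-th constraint.}\tag{2}$$

**Proposition 4.2.** *If $i$ is inactive, then $\hat y_i=y_i$. If $i$ is active and $\bar\phi$ is an average of other active vectors with label $y_i$, then $|y_i-\hat y_i|\le|a_i|\,\|\phi_i-\bar\phi\|^2$.*

*Proof.* Removing an inactive constraint does not change the solution, which proves the first claim.

Let $i$ be active. Put $u=w-w^{-i}$ and $t=y_i\langle u,\phi_i\rangle=1-y_i\langle w^{-i},\phi_i\rangle$. Since $|y_i-\hat y_i|\le\max\{t,0\}$, we may assume $t>0$. The vector $w$ is feasible for the smaller problem, so $\langle w^{-i},u\rangle\ge0$. Together with (2), this gives
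$$\|u\|^2\le\langle w,u\rangle\le a_i\langle u,\phi_i\rangle\le|a_i|t .$$
Every active $j\neq i$ with label $y_i$ has $y_i\langle u,\phi_j\rangle\le0$. Hence $t\le y_i\langle u,\phi_i-\bar\phi\rangle$, and so $t^2\le|a_i|\,t\,\|\phi_i-\bar\phi\|^2$. ∎

*Proof of Theorem 4.1.* Let $\ell_i=|y_i-\hat y_i|$ be the leave-one-out residual, let $b=va$, and let $\xi=y-f$ be the label noise. The proof has two steps:

1. Bound $\ell_i^2$ by $b_i^2$, with leading constant one.
2. Bound the sum of the $b_i^2$ by that of the $\xi_i^2$, again with leading constant one.

*Step 1.* Split the active indices by cell and by label into at most $2M$ groups. Consider a group $S$ of size $p+1\ge2$ and an index $i\in S$. Let $\bar\phi$ be the average of the $\phi_j$ over $j\in S\setminus\{i\}$. By assumption 2 and convexity, $\mathbf B$ contributes at most $vs$ to $\|\phi_i-\bar\phi\|^2$. Therefore $\|\phi_i-\bar\phi\|^2\le v(1+q_i)$, where
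$$q_i=\frac1p+\frac2p\sum_{j\in S}|A_{ij}|+\frac1{p^2}\sum_{j,l\in S}|A_{jl}|+s .$$
Let $\mathbf A_S$ be the principal submatrix on $S$. Since $\sum_{j,l\in S}|A_{jl}|\le(p+1)\|\mathbf A_S\|_F$,
$$\sum_{i\in S}q_i\le2+8\|\mathbf A_S\|_F+|S|s\le6+4\|\mathbf A_S\|_F^2+|S|s .$$
Proposition 4.2 gives $\ell_i\le|b_i|(1+q_i)$. As $\ell_i\le2$, it follows that $\ell_i^2-b_i^2\le4\big(1-(1+q_i)^{-2}\big)\le8q_i$. Set $q_i=1$ for singleton groups and $q_i=0$ for inactive indices. Then
$$\ell_i^2\le b_i^2+8q_i\ \text{ for all }i,\qquad \sum_iq_i\le12M+4\sum_ir_i+(n+1)s.\tag{3}$$

*Step 2.* Assumption 3 implies $a^\top g\le a^\top\mathbf Ba+\Gamma/4$. Multiply the identity in (2) by $v$ and write $y=\xi+(f-g)+g$. We obtain
$$b^\top(\mathbf I+\mathbf A)b\le b^\top\xi+b^\top(f-g)+v\Gamma/4 .$$
Substitute $b=\xi+\Delta$, put $\zeta=f-g-2\mathbf A\xi$, and apply assumption 1 to $\Delta$. This gives
$$\sum_i\big(\xi_i\Delta_i+\omega_i\Delta_i^2-\zeta_i\Delta_i\big)\le\xi^\top(f-g)-\xi^\top\mathbf A\xi+v\Gamma/4 .$$
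The right side has expectation $v\Gamma/4$, because $\mathbf A$ has zero diagonal. For $i\notin J$, the $i$-th summand on the left is at least
$$\tfrac12(b_i^2-\xi_i^2)+\tfrac14\Delta_i^2-\zeta_i\Delta_i\ge\tfrac12(b_i^2-\xi_i^2)-\zeta_i^2 .$$
For $i\in J$, it is at least $-(\xi_i-\zeta_i)^2/(4\omega_i)$. Since $\mathbb E\xi_i^2\le1$ and $\mathbb E\zeta_i^2\le4r_i$,
$$\sum_{i\notin J}\mathbb E(b_i^2-\xi_i^2)\le\frac{v\Gamma}2+8\sum_ir_i+\sum_{i\in J}\frac{1+4r_i}{\omega_i}.\tag{4}$$

Finally, $\hat y_i$ is independent of $y_i$, so $\mathbb E(\hat y_i-f_i)^2=\mathbb E\ell_i^2-\mathbb E\xi_i^2$. Sum this over $i\notin J$ using (3) and (4). For $i\in J$, use $(\hat y_i-f_i)^2\le4\le3/\omega_i$. ∎

*Proof sketch of Theorem 3.3 (the full proof is in Appendix A.2).* A threshold layer turns a small decorrelation $s$ into one of order $\sqrt s$. After $L$ layers, the decorrelation of two inputs therefore varies very slowly with their distance. Near $h=(\kappa/n)^{1/D}$, it behaves like a power of the distance with exponent of order $1/\kappa$.

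We split the kernel at scale $h$. The fine part is $v(\mathbf I+\mathbf A)$, and each row of $\mathbf A$ has about $\kappa$ significant entries, each of size about $1/\kappa$. The coarse part $\mathbf B$ is nearly constant on cells of diameter $h$, and it represents Hölder functions to accuracy $h^\beta$. Theorem 4.1 then applies with $M$ of order $n/\kappa$ and $s$ of order $1/\kappa$.

## 5 Minimax-optimality for learning Hölder classes

We recall the minimax lower bound. It is the case without a margin assumption of Audibert & Tsybakov (2007, Theorem 3.5).

**Theorem 5.1** (Audibert & Tsybakov, 2007). *Let $0<\beta\le1$. There are $\Lambda,c>0$ with the following property. For every $n$ and every learning algorithm, some $P$ with marginal density at most $\Lambda$ and $\|\eta_P\|_\beta\le\Lambda$ makes the expected excess risk at least $c\,n^{-\beta/(2\beta+d)}$.*

Placing this example on a face of the cube gives the same bound with $d$ replaced by any positive integer $D\le d$. Interpolating deep HANNs match it.

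**Theorem 5.2.** *Let $0<\beta\le1$ and $2\beta<D$. Choose $L=\Theta(\log n)$ so that $\kappa\asymp n^{2\beta/(2\beta+D)}$, and let $k\ge n^{3+3/D}$. For either rule, and every $P$ with $D$-regular marginal and $\|\eta_P\|_\beta\le\Lambda$,*
$$\mathbb E R_P(\mathrm{sgn}\hat f_n)-R_P^*\le C\,n^{-\beta/(2\beta+D)} .$$
*The training error is zero with probability at least $1-C/n$.*

*Proof.* Such an $L$ exists because $\kappa(L+1,n)/\kappa(L,n)\in[\pi/2,2]$. Also $\kappa=O(\sqrt n)$, so Theorem 3.3 applies for large $n$. Take $g=f_P$ and use (1). ∎

For $\beta=1$ and $D=d\ge3$, this is the rate $n^{-1/(d+2)}$ of Wang & Scott (2022a). Their theorem allows any marginal, which no interpolating rule can do. To see this, let $P_X$ be uniform on $n$ points and let $\eta_P\equiv3/4$. With probability at least $1/(4e)$, the test point appears exactly once in the sample and carries the label $-1$ there. The next theorem shows that near-duplicates are the only obstruction, up to a logarithm.

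**Theorem 5.3.** *Let $P_X$ have dimension at most $D$, let $0<\beta\le1$ with $2\beta<D$, and let $A>0$. Suppose $\kappa\le n^{2/3}$ and $k\ge n^{3+A}$. Then, for either rule and every $\beta$-Hölder $g$,*
$$\mathrm{MSE}(\hat f_n)\le C\left(\frac{\log n}\kappa+\|f_P-g\|_{L^2(P_X)}^2+\|g\|_\beta^2\Big(\frac\kappa n\Big)^{2\beta/D}+n^2\Pr\big(\theta(X_0,X_1)<n^{-A}\big)\right),$$
*where $C$ may also depend on $A$.*

The proof is in Appendix A.3.

**Corollary 5.4.** *Suppose only that $\Pr(\theta(X_0,X_1)<r)\le\Lambda r^\alpha$ for some $\alpha>0$ and all $r>0$. Let $k\ge n^{3+3/\alpha}$, and use either rule.*

1. *If $L=\lceil\log n\rceil$, then $\mathbb E R_P(\mathrm{sgn}\hat f_n)\to R_P^*$.*
2. *If $d\ge3$, $\|\eta_P\|_1\le\Lambda$ and $\kappa\asymp n^{2/(d+2)}(\log n)^{d/(d+2)}$, then the expected excess risk is $O\big((\log n/n)^{1/(d+2)}\big)$, uniformly over such $P$.*

*Proof.* Apply Theorem 5.3 with $A=3/\alpha$ and $\beta=1$. For the first part, take $D=d+2$ and argue as in Corollary 3.4. For the second, take $D=d$ and $g=f_P$. ∎

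## 6 Lower bounds

The following results are proved in Appendices A.4 and A.5. The first shows that the depth must grow.

**Theorem 6.1.** *Let $d\ge2$, let $P_X$ be uniform, and let $\eta_P\equiv3/4$. Fix $L$ and let $k\ge n^{12}$. For either rule,*
$$\liminf_{n\to\infty}\ \mathbb E R_P(\mathrm{sgn}\hat f_n)-R_P^*>0 .$$

Combined with Corollary 3.4, this gives a dichotomy for $d\ge2$, $k\ge n^{12}$ and $L_n\le\log n$. Deep HANNs are consistent for all distributions with bounded density if and only if $L_n\to\infty$.

The second result shows that the term $1/\kappa$ in Theorem 3.3 is sharp for least squares. This includes the bases $2$ and $\pi/2$ and the exponent $\gamma$ in the definition of $\kappa$.

**Theorem 6.2.** *Let $P_X$ be uniform, let $\eta_P\equiv1/2$, and let $k\ge n^{3+3/d}$. There is $\kappa_0=\kappa_0(d)$ such that the least squares rule has $\mathrm{MSE}(\hat f_n)\asymp1/\kappa$ whenever $\kappa_0\le\kappa\le n^{2/3}$.*

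## 7 Discussion

Threshold networks do not need small VC dimension to be minimax optimal. They remain optimal when they are wide enough to shatter the sample and are trained to fit all of its noise. Depth alone controls the trade-off between bias and variance.

The results have limits. The hidden layers are not trained, and the width is a large polynomial. The rate-optimal depth depends on $\beta/D$. The condition $2\beta<D$ excludes the exact Lipschitz rate in dimensions one and two, although consistency holds there. For the max-margin rule we prove that fixed depth is inconsistent, but we have no lower bound of order $1/\kappa$.

## A Proofs

### A.1 The kernel of a deep HANN

A Gaussian hyperplane through the origin separates two vectors at angle $\theta$ with probability $\theta/\pi$. The infinite-width limit of $\langle\phi(x),\phi(x')\rangle$ at angle $\theta=\theta(x,x')$ is therefore
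$$K(\theta)=\big(\tfrac2\pi\arcsin\big)^{\circ L}(\cos\theta)=\sum_{m\text{ odd}}p_m\cos^m\theta,\qquad p_m\ge0,\quad\sum_mp_m=1 .$$
Each $\cos^m\theta(x,x')$ is a positive semidefinite kernel. For $0<\theta\le\pi/2$, define
$$V(\theta)=1-K(\theta),\qquad\lambda(\theta)=\theta V'(\theta),\qquad\varepsilon(\theta)=\lambda(\theta)/V(\theta).$$
All constants in this subsection are absolute, except in Proposition A.4. None depends on $L$.

**Proposition A.1.**

(a) *$V$ is increasing and concave, and $V(\theta)\ge2\theta/\pi$. The functions $\varepsilon$ and $\lambda$ are nondecreasing, and $\varepsilon\le1$. For $z\ge1$, we have $V(\theta/z)\ge z^{-\varepsilon(\theta)}V(\theta)$ and $\lambda(\theta/z)\ge\lambda(\theta)/z$.*

(b) *$1/\varepsilon(\theta)\asymp\min\{2^L,(\pi/2)^L\log^\gamma(5/\theta)\}$.*

(c) *$\log(1/V(\theta))\le C\varepsilon(\theta)\log(5/\theta)$.*

*Proof.* Let $F(s)=\frac2\pi\arccos(1-s)$. On $[0,1]$ it is increasing and concave, and it fixes $0$ and $1$. Put $s_1=2\theta/\pi$ and $s_{\ell+1}=F(s_\ell)$, so that $V(\theta)=s_L$. By the chain rule,
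$$\varepsilon(\theta)=\prod_{\ell=1}^{L-1}\chi(s_\ell),\qquad\chi(s)=\frac{sF'(s)}{F(s)}=\frac{\tan(\vartheta/2)}{\vartheta}\quad\text{for }s=1-\cos\vartheta .$$
On $[0,1]$, the function $\chi$ increases from $1/2$ to $2/\pi$. Part (a) follows, using $(\log V)'(\theta)=\varepsilon(\theta)/\theta$.

For (b), let $t_\ell=\log(1/s_\ell)$, so that $t_{\ell+1}=\int_0^{t_\ell}\chi(e^{-t})\,dt$. Since $\chi(s)=1/2+O(s)$,
$$t_\ell/2\le t_{\ell+1}\le\min\{t_\ell/2+C,\ 2t_\ell/\pi\}.$$
Let $N$ be the number of $\ell\ge1$ with $t_\ell\ge1$. These inequalities give
$$2^N\asymp1+t_1\asymp\log(5/\theta),\qquad\sum_{\ell\le N}s_\ell\le C,\qquad\sum_{\ell>N}(1-s_\ell)\le C .$$
Also $\chi(s)=2/\pi-O(1-s)$. Hence
$$\varepsilon(\theta)\asymp2^{-\min\{L,N\}}(2/\pi)^{\max\{L-N,0\}}=\max\{2^{-L},(2/\pi)^L2^{-\gamma N}\},$$
which is (b). For (c), insert (b) into $\log(1/V(\theta))=\int_\theta^{\pi/2}\varepsilon(r)\,dr/r$ and use $\gamma<1$. ∎

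For $0<\rho\le1$, split the kernel into its fine and coarse parts:
$$H_\rho(\theta)=\sum_{m\ge\rho^{-2}}p_m\cos^m\theta,\qquad B_\rho=K-H_\rho,\qquad\tau(\rho)=H_\rho(0).$$

**Proposition A.2.** *Let $0<\rho\le1$.*

(a) *$B_\rho(0)-B_\rho(\theta)\le2\lambda(\rho)$ for $\theta\le\rho$.*

(b) *$H_\rho(\theta)\le\lambda(\rho)\Psi(\theta/\rho)$ for $0<\theta<\pi/2$. Here $\Psi(t)=1+\log(1/t)$ for $t\le1$, and $\Psi(t)=e^{(1-t^2)/2}$ for $t\ge1$.*

(c) *$\tau(\rho)-\tau(\rho/400)\ge\lambda(\rho)/80$.*

(d) *$|\tau(\rho)-V(\rho)|\le2\lambda(\rho)$ and $\tau(\rho)\asymp V(\rho)$.*

*Proof.* We use $e^{-\rho^2}\le\cos\rho\le e^{-\rho^2/2}$, $\rho\le\tan\rho\le2\rho$, and
$$\lambda(\rho)=\sum_mp_m\,m\rho\tan\rho\,\cos^m\rho.\tag{5}$$
The terms of (5) with $m<\rho^{-2}$ and with $m\ge\rho^{-2}$ give, respectively,
$$\rho^2\sum_{m<\rho^{-2}}mp_m\le3\lambda(\rho),\qquad H_\rho(\rho)\le\lambda(\rho).\tag{6}$$
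Part (a) follows from $1-\cos^m\theta\le m\theta^2/2$.

For (b) with $\theta\le\rho$, use $H_\rho(\theta)-H_\rho(\rho)\le V(\rho)-V(\theta)\le\lambda(\rho)\log(\rho/\theta)$. For $\theta\ge\rho$, use $\cos\theta\le e^{-(\theta^2-\rho^2)/2}\cos\rho$.

For (c), consider (5) at $r=\rho/20$. The coefficient of $p_m$ is at most $2mr^2e^{-mr^2/2}\le2$. By (6), the terms with $m<\rho^{-2}$ contribute at most $6\lambda(\rho)/400\le0.3\lambda(r)$. By termwise comparison, the terms with $mr^2\ge400$ contribute at most $8e^{-100}\lambda(r/2)\le0.2\lambda(r)$. The remaining $p_m$ therefore sum to at least $\lambda(r)/4\ge\lambda(\rho)/80$.

For (d), write $V(\rho)=\tau(\rho)-H_\rho(\rho)+B_\rho(0)-B_\rho(\rho)$ and use (a) and (6). With (c) and $\lambda\le V$, this yields $V(\rho)/161\le\tau(\rho)\le3V(\rho)$. ∎

The next proposition bounds the fine part from below by a diagonal matrix. The constant must be close to one, and a close pair of points must only affect the bound near that pair.

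**Proposition A.3.** *There is an absolute constant $T\ge3$ such that the following holds. Let $(x_i)$ be finitely many distinct points of $[0,1]^d$, let $0<h\le1$, and put $\theta_{ij}=\theta(x_i,x_j)$ and $t_{ij}=\theta_{ij}/h$. Define*
$$Z_i=T\Big(1+\sum_{(j,l):\,j\ne l}\frac{e^{-t_{ij}-t_{jl}}}{t_{jl}}\Big).$$
*Then $\big(H_h(\theta_{ij})\big)_{ij}\succeq0.9\,\mathrm{diag}\big(\tau(h/Z_i)\big)$.*

*Proof.* Put $\tau_i=\tau(h/Z_i)$ and $I_m=\{i:m\ge Z_i^2/h^2\}$. In the quadratic form $\sum_{i,j}a_ia_j\cos^m\theta_{ij}$, the terms with $i,j\notin I_m$ have a nonnegative sum. Discard them, multiply by $p_m$, and sum over $m\ge h^{-2}$. With $z_{ij}=\min\{Z_i,Z_j\}\,t_{ij}$, we get
$$\sum_{i,j}a_ia_jH_h(\theta_{ij})\ge\sum_i\tau_ia_i^2-\sum_{i\ne j}|a_ia_j|\max\{\tau_i,\tau_j\}\,e^{-z_{ij}^2/2}.$$
The triangle inequality gives $e^{-t_{ij}}\le Z_i/Z_j\le e^{t_{ij}}$. Since $\tau\asymp V$ and $V$ is concave, $\max\{\tau_i,\tau_j\}\le Ce^{t_{ij}/2}\sqrt{\tau_i\tau_j}$. By the AM–GM inequality, the subtracted sum is at most
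$$C\sum_i\tau_ia_i^2\sum_{j\ne i}e^{t_{ij}/2}e^{-z_{ij}^2/2}.$$
Now use $e^{-z^2/2}\le Ce^{-z}/z$, together with $z_{ij}\ge3t_{ij}$ and $z_{ij}\ge Z_ie^{-t_{ij}}t_{ij}$. The inner sum is at most
$$\frac C{Z_i}\sum_{j\ne i}\frac{e^{-t_{ij}}}{t_{ij}}\le\frac CT ,$$
because the definition of $Z_i$ includes the pairs whose first index is $i$. Take $T$ large. ∎

**Proposition A.4.** *Let $P_X$ have dimension at most $D$ and support $S$. Let $0<\beta\le1$, $2\beta<D$ and $0<h\le1$. For every $\beta$-Hölder $g$, there is a function $\tilde g$ in the reproducing kernel Hilbert space (RKHS) of $B_h$ with*
$$\sup_S|g-\tilde g|\le C\|g\|_\beta h^\beta,\qquad\|\tilde g\|_{B_h}^2\le C\|g\|_\beta^2\,h^{2\beta-D}/\lambda(h).$$

*Proof.* Assume $\|g\|_\beta=1$. If $h>1/400$, take $\tilde g=0$. Otherwise, identify $x$ with the unit vector in the direction of $(x,1)$. The cube and its antipodal image are at distance at least $\pi/2$. So $g$ extends to an odd function on the sphere $\mathbb S^d$ with Hölder norm at most $C$.

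Let $\rho_j=400^{-j}$, and let $N$ be the largest integer with $\rho_{N+1}\ge h$. For $0\le j\le N$, define
$$Q_j(t)=\sum_{\rho_j^{-2}\le m<\rho_{j+1}^{-2}}p_mt^m,\qquad\mu_j=Q_j(1).$$
These are disjoint blocks of $B_h$, and $\mu_j\ge\lambda(h)/80$ by Proposition A.2(c). Each $Q_j$ is odd. It satisfies $0\le Q_j(\cos\theta)\le\mu_je^{-\theta^2/(2\rho_j^2)}$ for $\theta\le\pi/2$, and $Q_j(\cos\theta)\ge\mu_j/3$ for $\theta\le\rho_{j+1}$. Hence
$$c_j:=\int_{\mathbb S^d}|Q_j(\langle u,u'\rangle)|\,du'\asymp\mu_j\rho_j^d .$$

Define $T_j\varphi(u)=c_j^{-1}\int Q_j(\langle u,u'\rangle)\varphi(u')\,du'$. These operators are contractions on $L^2$ and $L^\infty$. They commute, because spherical harmonics diagonalize all of them. For odd $\varphi$, the value $T_j\varphi(u)$ is a weighted average of $\varphi$ over the hemisphere centered at $u$. Thus $\|g-T_jg\|_\infty\le C\rho_j^\beta$. The squared norm of $T_j\varphi$ in the RKHS of $Q_j$ is $\langle\varphi,T_j\varphi\rangle_{L^2}/c_j\le\|\varphi\|_{L^2}^2/c_j$.

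Telescoping gives $T_Ng=\sum_{j=0}^NT_j\varphi_j$, where
$$\varphi_0=T_1\cdots T_Ng,\qquad\varphi_j=T_{j+1}\cdots T_N(g-T_{j-1}g)\quad(j\ge1).$$
Here $\|\varphi_j\|_\infty\le C\rho_j^\beta$ and $\|g-T_Ng\|_\infty\le Ch^\beta$.

Let $R_j=(\rho_j/h)^{(D-2\beta)/(2d)}\ge1$. Let $U_j$ be the set of points within distance $R_j\rho_j$ of $S\cup(-S)$. Its volume is at most $C\rho_j^{-D}(R_j\rho_j)^d$. Define $\tilde g=\sum_jT_j(\varphi_j\mathbf 1_{U_j})$. On $S$, the Gaussian tail of $Q_j$ gives
$$|T_Ng-\tilde g|\le C\sum_j\rho_j^\beta e^{-R_j^2/4}\le Ch^\beta .$$
Since the blocks are disjoint,
$$\|\tilde g\|_{B_h}^2\le C\sum_j\frac{\rho_j^{2\beta-D}R_j^d}{\mu_j}\le\frac{Ch^{2\beta-D}}{\lambda(h)}\sum_j\Big(\frac h{\rho_j}\Big)^{(D-2\beta)/2}\le\frac{Ch^{2\beta-D}}{\lambda(h)}.\qquad∎$$

**Proposition A.5.** *If $\theta=\theta(x,x')\ge\delta$ and $0<t\le1/2$, then*
$$\Pr\big(|\langle\phi(x),\phi(x')\rangle-K(\theta)|>t\big)\le2L\exp(-ck\delta t^2/L^2).$$

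*Proof.* Use $F$, $\chi$ and $s_\ell\in[2\delta/\pi,1]$ from the proof of Proposition A.1. Put $\hat s_\ell=1-\langle z_\ell(x),z_\ell(x')\rangle/k$ and $\hat s_0=s_0=1-\cos\theta$. Given the earlier layers, $k\hat s_\ell/2$ is binomial with parameters $k$ and $F(\hat s_{\ell-1})/2$.

On $(0,3/2]$ we have $0<\chi<1$, so $F$ increases and $F(s)/s$ decreases there. Thus $F$ does not increase relative errors. Suppose $|\hat s_{\ell-1}/s_{\ell-1}-1|\le(\ell-1)t/L$. Then the same bound holds for $|F(\hat s_{\ell-1})/s_\ell-1|$. By the Chernoff bound, $|\hat s_\ell/s_\ell-1|\le\ell t/L$ except with probability $2\exp(-cks_\ell t^2/L^2)$. Induct on $\ell$. ∎

### A.2 Proof of Theorem 3.3

Put $h=(\kappa/n)^{1/D}$ and $\varepsilon=\varepsilon(h)$. Since $\log(5/h)\asymp\log n$, Proposition A.1(b) gives $\varepsilon\asymp1/\kappa$.

The MSE is at most $4$, so we may assume that $\kappa$, and hence $n$, exceeds a large constant. This also holds under the hypothesis $L\ge C$ of the last claim, because $\kappa\ge(\pi/2)^L$. The same inequality shows $L\le C\log n$. We may further assume $\|g\|_\beta h^\beta\le1$ and, after clipping, $|g|\le1$.

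**The good event.** Let $\mathbf G$ be the Gram matrix of $\phi(X_0),\dots,\phi(X_n)$, and let $\theta_{ij}=\theta(X_i,X_j)$. Write $\mathbf G=\mathbf H+\mathbf B+\mathbf N$, where $\mathbf H=(H_h(\theta_{ij}))$ and $\mathbf B=(B_h(\theta_{ij}))$. The error matrix $\mathbf N$ has zero diagonal.

Let $\Omega$ be the event that $\theta_{ij}\ge n^{-3/D}$ and $|N_{ij}|\le n^{-5/4}$ for all $i\ne j$. By regularity and Proposition A.5, $\Pr(\Omega)\ge1-C/n$. On $\Omega$, we apply Theorem 4.1 conditionally on the points and the hidden weights, with
$$v=\tau(h),\qquad v(\mathbf I+\mathbf A)=\mathbf H+\mathbf N .$$
By Proposition A.2(d), $\lambda(h)/v\asymp1/\kappa$.

**Assumption 1.** Let $Z_i$ be as in Proposition A.3. On $\Omega$ we have $h/Z_i\ge n^{-C}$. Propositions A.1(c) and A.2(d) give
$$v\ge\tau(h/Z_i)\ge c\,n^{-C/\kappa}\ge n^{-1/8}.$$
Since $\|\mathbf N\|_{\mathrm{op}}\le n^{-1/4}$, Proposition A.3 yields $\mathbf H+\mathbf N\succeq0.85\,\mathrm{diag}(\tau(h/Z_i))$. In particular $\mathbf G\succ0$, which proves the claim of linear independence. By Propositions A.1(a) and A.2(d),
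$$\frac{\tau(h/Z_i)}{\tau(h)}\ge\frac{1-2\varepsilon}{1+2\varepsilon}\,Z_i^{-\varepsilon}.$$
So we may take $\omega_i=0.8\,Z_i^{-\varepsilon}$.

**Assumption 2.** Partition the support into $M\le Ch^{-D}=Cn/\kappa$ sets of diameter at most $h$. By Proposition A.2(a), we may take $s=4\lambda(h)/v\le C/\kappa$.

**Assumption 3.** Take $g_i=\tilde g(X_i)$ and $\Gamma=\|\tilde g\|_{B_h}^2$, with $\tilde g$ from Proposition A.4. Then
$$v\Gamma\le C\kappa\|g\|_\beta^2h^{2\beta-D}=Cn\|g\|_\beta^2h^{2\beta}.$$

**The terms $r_i$.** For every $x$ and every nonincreasing $\Phi\ge0$, regularity gives
$$\mathbb E\,\Phi\big(\theta(x,X_1)/h\big)\le\frac{\Lambda\kappa}n\int_0^\infty\Phi(t)\,Dt^{D-1}dt.\tag{7}$$
On $\Omega$, Proposition A.2(b) shows that $r_i$ is at most
$$\bar r_i:=\big(f_P(X_i)-\tilde g(X_i)\big)^2+\frac C{\kappa^2}\sum_{j\ne i}\Psi(\theta_{ij}/h)^2+\frac2n .$$
The first term is bounded by $C$. Conditioning on $X_i$ and applying (7) to $\Psi^2$ and $\Psi^4$, we get
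$$\mathbb E\bar r_i\le C\Big(\frac1\kappa+\|f_P-g\|_{L^2(P_X)}^2+\|g\|_\beta^2h^{2\beta}\Big),\qquad\mathbb E\bar r_i^2\le C .$$

**The set $J$.** Let $q=\min\{1,D/2\}$. Use the subadditivity of $z\mapsto z^q$, and apply (7) to $e^{-qt}t^{-q}$ and to $e^{-qt}$. This gives
$$\mathbb EZ_i^q\le C\kappa^2.\tag{8}$$
If $i\in J$, then $Z_i^\varepsilon>16/15$, so $Z_i\ge e^{c\kappa}$. Since $\varepsilon\le q/4$, it follows that $\mathbf 1\{i\in J\}\,\omega_i^{-2}\le CZ_i^qe^{-c\kappa}$. By Cauchy–Schwarz,
$$\mathbb E\Big[\mathbf 1\{i\in J\}\frac{1+\bar r_i}{\omega_i}\Big]\le C\kappa e^{-c\kappa}\le\frac C\kappa .$$

**Conclusion.** By exchangeability, $\mathrm{MSE}(\hat f_n)=\frac1{n+1}\sum_i\mathbb E(\hat y_i-f_P(X_i))^2$. The complement of $\Omega$ contributes at most $C/n$. On $\Omega$, insert the bounds above into Theorem 4.1. ∎

### A.3 Proof of Theorem 5.3

We may assume that $\log n/\kappa$ is below a small constant, so that $n$ is large. Keep $h=(\kappa/n)^{1/D}$, but split the kernel at $\rho=\min\{h,n^{-A-1}\}$. That is, write $\mathbf G=\mathbf H+\mathbf B+\mathbf N$ using $H_\rho$ and $B_\rho$, and put $v=\tau(\rho)$ and $v(\mathbf I+\mathbf A)=\mathbf H+\mathbf N$. Since $\log(5/\rho)\asymp\log n$, Propositions A.1 and A.2(d) give
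$$\max\{1-V(\rho),\,1-v\}\le C\log n/\kappa\le1/2 .$$

Let $\Omega$ be the event that $\theta_{ij}\ge n^{-A}$ and $|N_{ij}|\le n^{-5/4}$ for all $i\ne j$. By Proposition A.5, it fails with probability at most $C/n+n^2\Pr(\theta(X_0,X_1)<n^{-A})$.

On $\Omega$, the off-diagonal entries of $\mathbf H$ are at most $e^{-n^2/2}$, so $|A_{ij}|\le4n^{-5/4}$. We check the assumptions of Theorem 4.1.

1. We may take $\omega_i=3/4$, so $J$ is empty.
2. A single cell suffices, with $s=2(1-v)/v\le C\log n/\kappa$.
3. The kernel $B_\rho-B_h$ is positive semidefinite, so $\tilde g$ and $\Gamma$ from Appendix A.2 are admissible. Since $\lambda(h)\ge\varepsilon(h)V(\rho)\ge c/\kappa$, we again have $v\Gamma\le Cn\|g\|_\beta^2h^{2\beta}$.

Finally, $r_i\le(f_P(X_i)-\tilde g(X_i))^2+C/n$. Conclude by exchangeability as before. ∎

### A.4 Proof of Theorem 6.1

In this proof, constants may depend on $L$. Since $F(s)\asymp\sqrt s$, we have $V(\theta)\asymp\theta^\alpha$ with $\alpha=2^{1-L}$. Put $h=n^{-1/d}$.

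We first bound the dual coefficients. Let $\Omega$ be the event that the training points are $n^{-3/2}$-separated and that their Gram matrix $\mathbf G$ is entrywise within $n^{-5}$ of $(K(\theta_{ij}))$. By Proposition A.5, $\Pr(\Omega)\to1$.

Define $Z_i$ from the training points as in Proposition A.3. On $\Omega$, we have $\tau(h/Z_i)\ge ch^\alpha/Z_i\ge cn^{-7/2}$. Hence $\mathbf G\succeq ch^\alpha\,\mathrm{diag}(1/Z_i)$ for large $n$. By Cauchy–Schwarz and (2),
$$ch^\alpha\frac{(\sum_i|a_i|)^2}{\sum_iZ_i}\le a^\top\mathbf Ga\le\sum_i|a_i| .$$
The calculation (8), with $nh^d=1$ in place of $\kappa$ and with $q=1$, gives $\mathbb EZ_i\le C$. Therefore
$$\mathbb E\big[|a_1|\mathbf 1_\Omega\big]\le Ch^{-\alpha}.\tag{9}$$

Fix a small $t>0$. The constants below do not depend on $t$. Let $\mathcal A_j$ be the event that $\theta(X_0,X_j)\le th$ and $Y_j=-1$, so that $\Pr(\mathcal A_j)\asymp t^d/n$.

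Condition on $\mathcal A_1$. Then $X_0$ and $X_1$ are exchangeable. The law of the training sample and the hidden weights has density at most $C$ with respect to their unconditional law. So (9) and $\Pr(\Omega)\to1$ remain valid. Let $\tilde w$ and $\tilde a$ be the solution obtained when $X_1$ is replaced by $X_0$, with the label $-1$ kept. By symmetry, the same two facts hold for this modified sample.

Suppose that both samples lie in $\Omega$, that $\langle w,\phi(X_0)\rangle\ge0$, and that $\langle\tilde w,\phi(X_1)\rangle\ge0$. Put $u=\tilde w-w$. Then
$$p:=\langle u,\phi(X_1)\rangle\ge1,\qquad\tilde p:=-\langle u,\phi(X_0)\rangle\ge1 .$$
Applying (2) to both solutions gives $\|u\|^2\le|a_1|p+|\tilde a_1|\tilde p$. Also $p+\tilde p\le\|u\|\,\|\phi(X_0)-\phi(X_1)\|$. Hence
$$2\le\max\{|a_1|,|\tilde a_1|\}\,\|\phi(X_0)-\phi(X_1)\|^2.\tag{10}$$

With conditional probability $1-o(1)$, we have $\theta(X_0,X_1)\ge n^{-3/2}$ and, by Proposition A.5, $\|\phi(X_0)-\phi(X_1)\|^2\le C(th)^\alpha$. By (9) and Markov's inequality, the two inner products above are therefore both nonnegative with conditional probability at most $Ct^\alpha+o(1)$. For small $t$ and large $n$, this is at most $1/2$. By symmetry, $\Pr(\hat f_n(X_0)<0\mid\mathcal A_1)\ge1/4$.

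The same holds for every $\mathcal A_j$. Bonferroni's inequality gives
$$\Pr(\hat f_n(X_0)<0)\ge\tfrac n4\Pr(\mathcal A_1)-n^2\Pr(\mathcal A_1\cap\mathcal A_2)\ge ct^d-Ct^{2d},$$
which is positive for small $t$. The expected excess risk is half of this probability. ∎

### A.5 Proof of Theorem 6.2

The upper bound is Theorem 3.3 with $g=0$.

For the lower bound, write $\hat f_n(X_0)=\sum_jc_jY_j$. The weights $c_j$ depend on the points and the hidden layers, but not on the labels. We show that they cannot be too small, by testing them on other labels.

Let $h=(\kappa/n)^{1/d}$ and let $T$ be a large constant. Divide $[0,1]^d$ into equal cubes of side $r\in[Th,2Th]$, which is possible if $\kappa_0$ is large. Let $f$ be any $\mathbb B$-valued function that is constant on each cube, and consider the labels $Y_j=f(X_j)$. Let $g$ be obtained by tapering $f$ linearly to zero within distance $r/\sqrt T$ of the cube boundaries. Theorem 3.3 with $\beta=1/4$ bounds the MSE for these labels by
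$$C\big(1/\kappa+T^{-1/2}+T^{-1/4}\big)\le1/32,$$
provided that $T$ and then $\kappa_0$ are large. So $|\mathrm{clip}\,\hat f_n(X_0)-f(X_0)|\le1/2$ with probability at least $7/8$.

Now draw the signs of $f$ uniformly at random. Let $f'$ be $f$ with the sign flipped on the cube $Q$ containing $X_0$. This does not change the joint law of the function, the points and the hidden weights. With probability at least $3/4$, the predictions for both $f$ and $f'$ are accurate to within $1/2$. They then differ by at least $1$, which means
$$2\Big|\sum_{j:\,X_j\in Q}c_j\Big|\ge1 .$$
With probability at least $3/4$, the cube $Q$ contains at most $4nr^d\le C\kappa$ training points. By Cauchy–Schwarz, $\sum_jc_j^2\ge c/\kappa$ with probability at least $1/2$.

Finally, let $\eta_P\equiv1/2$. The labels are then independent uniform signs. By the Paley–Zygmund inequality, $(\sum_jc_jY_j)^2\ge\frac12\sum_jc_j^2$ with conditional probability at least $1/12$. Hence $\mathrm{MSE}(\hat f_n)\ge c/\kappa$. ∎
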